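\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\bs}[1]{{\boldsymbol #1}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\J}{{\mathcal J}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\x}{{\bs x}}
\newcommand{\vv}{{\bs v}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{Spherical-radial sampling of almost-everywhere joint chance state
constraints for the Poisson equation: spikes in the optimal control,
lower error bounds, and exact limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
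We study distributed control of the Poisson equation in dimension
$d\in\{2,3\}$, with a nondegenerate finite-dimensional Gaussian source and a
binding joint chance constraint that bounds the state from above almost
everywhere. The probability is approximated by the spherical-radial
decomposition with $N$ directions. For every sampling rule with positive weights
that converges to the uniform distribution, the sampled optimal controls
converge in all $L^q$ with $q<\infty$ and weakly in $H^1$. We prove that they
never converge in $L^\infty$ or strongly in $H^1$. The sampled directions create
spikes in the control whose depth does not tend to zero. In two dimensions, we
compute the positive limit of the $H^1$ error and find that it is the same for
all rules, including Monte Carlo and quasi-Monte Carlo. In three dimensions, we
compute the limit for Monte Carlo sampling and show that no rule lowers it by
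more than a factor $\sqrt2$. We also prove that the $L^2$ error is at least of
order $N^{-2/d}$ for every rule and that, for large $N$, the sampled probability
function is not differentiable at the sampled optimal control.
\end{abstract}

\tableofcontents

\section{Introduction}

Joint chance state constraints ask that the random solution of a partial
differential equation (PDE) respect a bound on the whole domain with high
probability. Henrion, Stadler and Wechsung \cite{HSW} prove existence and
uniqueness of optimal controls for linear PDEs under such almost-everywhere
bounds. They compute controls by replacing the probability with an average over
$N$ rays, using the spherical-radial decomposition (SRD). At a fixed control,
this average has good properties. Its variance can be much smaller than that of
standard Monte Carlo (MC) sampling, it benefits numerically from quasi-MC points,
and, for finitely many constraint points satisfying a rank condition, it is
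differentiable with probability one. Here we ask how far these properties carry
over to the control that solves the sampled problem, and we find obstructions
that no choice of directions removes.

\subsection{Problem statement}
Let $\D\subset\R^d$, $d\in\{2,3\}$, be a bounded domain that is convex or of
class $C^{1,1}$. Then $A=-\Delta:H^2(\D)\cap H^1_0(\D)\to L^2(\D)$ is an
isomorphism. The state and the control $u\in L^2(\D)$ are related by
\[
 Ay(\omega)=f+u+\sum_{k=1}^K\zeta_k(\omega)e_k ,
\]
where $\bs\zeta\sim\mathcal N(0,I)$, and $f$ and $\bs e=(e_1,\dots,e_K)$ are
H\"older continuous on $\bar\D$. This is an instance of the linear setting of
\cite[Sec.~2]{HSW}. For a constant bound $\bar y>0$, put
\[
 y_0^u:=A^{-1}(f+u),\qquad b^u:=\bar y-y_0^u,\qquad \bs a:=A^{-1}\bs e .
\]
Given $y_d\in L^2(\D)$, $\alpha>0$ and $p\in(1/2,1)$, the \emph{exact problem} is
\begin{equation}\label{eq:exact}
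\begin{aligned}
 &\min_{u\in L^2(\D)}\ \J(u):=\tfrac12\|y_0^u-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2\\
 &\text{subject to }\ \varphi(u):=\mathbb P\big(y(\x,\omega)\le\bar y
 \text{ for a.\,a.\ }\x\in\D\big)\ge p .
\end{aligned}
\end{equation}
Up to a constant, $\J$ is the risk-neutral tracking objective. Let $\sigma$ be
the uniform distribution on $\mathbb S^{K-1}$. Let $\mu_\chi$ be the
Chi-distribution with $K$ degrees of freedom, with distribution function
$F_\chi$ and density $f_\chi$. Since the states are continuous, the SRD reads
\begin{equation}\label{eq:srd}
 \varphi(u)=\int\mu_\chi\big(\{r\ge0: r\,\bs a\cdot\vv\le b^u\text{ on }\bar\D\}\big)\,d\sigma(\vv).
\end{equation}
If $b^u>0$, the integrand equals $F_\chi(\rho(u,\vv))$, where the radius
$\rho(u,\vv)\in(0,\infty]$ is given by
\begin{equation}\label{eq:rho}
 1/\rho(u,\vv)=\max_{\x\in\bar\D}\ \bs a(\x)\cdot\vv/b^u(\x).
\end{equation}

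A \emph{sampling rule} is a sequence of probability measures
$\sigma_N=\sum_{i=1}^N\gamma_i\delta_{\vv_i}$ on $\mathbb S^{K-1}$, with
$\gamma_i>0$, that converges weakly to $\sigma$. The nodes and weights may depend
on $N$ and on all problem data. Equidistributed quasi-MC sequences are sampling
rules. So is, almost surely, \emph{MC sampling}, in which $\gamma_i=1/N$ and the
$\vv_i$ are independent with law $\sigma$. Replacing $\sigma$ by $\sigma_N$ in
\eqref{eq:srd} defines $\varphi_N$ and the \emph{sampled problem}
\begin{equation}\label{eq:sampled}
 \min_{u\in L^2(\D)}\J(u)\quad\text{subject to}\quad\varphi_N(u)\ge p .
\end{equation}
We write $u^*$ and $u_N$ for global minimizers of \eqref{eq:exact} and
\eqref{eq:sampled}. The following is assumed throughout.

\begin{assumption}\label{ass}
(i) The unconstrained minimizer of $\J$ violates the chance constraint.
(ii) The vectors $\bs a(\x)$ and $\bs a(\x')$ are linearly independent for all
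$\x\ne\x'$ in $\D$.
(iii) For all $\x\in\D$, the matrix $T(\x)\in\R^{(d+1)\times K}$ with rows
$\bs a(\x),\partial_1\bs a(\x),\dots,\partial_d\bs a(\x)$ has rank $d+1$.
\end{assumption}

Condition (ii) is the rank condition of \cite[Prop.~4.1]{HSW}, imposed at all
points of $\D$. Condition (iii) is its infinitesimal form.

\subsection{Related literature}
Gradient formulas based on the SRD were developed in \cite{vAH}. For elliptic
control with joint chance state constraints, optimality conditions are derived in
\cite{GH}, and sampled problems are solved in \cite{GHP,HSW}. For parabolic
equations, \cite{vAGZ} represents subgradients by adjoint states with measure
data on the active sets. Our Lemma~\ref{lem:kkt} is an elementary representation
of that kind. Wang and Stadler \cite{WS} prove that the variance advantage of the
SRD disappears as $K\to\infty$ and propose a hybrid method to restore it. That
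limitation concerns probability estimates in high stochastic dimension. Ours
concerns optimal controls and already occurs for $K=d+1$. We are not aware of
earlier results on the failure of uniform or $H^1$ convergence of these controls.

Our tools come from the biharmonic obstacle problem. Frehse \cite{F71,F73} and
Caffarelli and Friedman \cite{CF} studied its regularity. From this theory we
take the representation by the biharmonic kernel, the bound for the potential at
contact points, and the kernel inequality \eqref{eq:half}. Casas, Mateos and
Vexler \cite{CMV} showed that multipliers of deterministic state constraints with
regular data lie in $H^{-1}$ and hence have no atoms. Lemma~\ref{lem:contact} and
Proposition~\ref{prop:basic} adapt these facts to rays. The new point is that they
force spikes of a computable depth, however small the weight of a ray is.

The resulting loss of strong $H^1$ convergence resembles the one found by
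Cioranescu and Murat \cite{CM} in domains with many holes of critical size. There
the holes are prescribed, whereas here the contact sets are selected by the
optimization. In three dimensions their shape is governed by an equilibrium
problem. We solve it with ellipsoids and one-dimensional projections, a technique
used for related energies by Carrillo and Shu \cite{CS}. The last step of our
$L^2$ bound is the usual argument from quantization of measures \cite{GL}.

\subsection{Contributions, limitations and overview}
Under Assumption~\ref{ass}, our \emph{contributions} are as follows.
(1) For every sampling rule, $u_N$ converges to $u^*$ in $L^q$, $q<\infty$, and
weakly in $H^1$, but neither in $L^\infty$ nor strongly in $H^1$. We give
explicit lower bounds, and for $d=2$ the exact limit of the $H^1$ error, which is
independent of the rule (Proposition~\ref{prop:basic} and Theorem~\ref{thm:main}).
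(2) For $d=3$, we find the almost sure limit of the $H^1$ error under MC sampling.
No rule improves on it by more than a factor $\sqrt2$. The MC error in $L^q$ is at
least $cN^{-2/q}$, so the rate $N^{-1/2}$ fails for $q>4$ (Theorem~\ref{thm:mc}).
(3) For every rule, the $L^2$ error is at least $cN^{-2/d}$. In particular, no
quasi-MC rule attains the rate $N^{-1}$ for controls in three dimensions
(Theorem~\ref{thm:L2}).
(4) For large $N$, every sampled ray of finite radius touches the bound at
uncountably many points, and $\varphi_N$ is not differentiable at $u_N$
(Proposition~\ref{prop:basic}). Thus the almost sure differentiability in
\cite[Prop.~4.1]{HSW} does not extend to optimal controls under
almost-everywhere bounds.

The results have the following \emph{limitations}.
(1) They concern the undiscretized PDE and constraint. The spikes are narrow, and
we make no claim for a fixed grid of constraint points.
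(2) We treat distributed noise, Dirichlet conditions and an upper state bound,
without control bounds. The Neumann and bilinear examples of \cite{HSW} are not
covered, and we do not claim to explain the peaks observed there as $p$ grows.
(3) We do not prove upper bounds matching the rates $N^{-2/d}$ and $N^{-2/q}$.

As an \emph{overview}, Section~\ref{sec:opt} derives the optimality system and
studies the contact sets. Section~\ref{sec:lower} proves the bounds that hold for
all rules, and Section~\ref{sec:mc} treats MC sampling in three dimensions. Two
lemmas on the biharmonic kernel are proved in the appendix.

\subsection{Example}
\begin{example}[Karhunen-Lo\`eve expansion on the unit cube]
Let $\D=(0,1)^d$ and $K\ge d+1$. Let $e_1,\dots,e_K$ be nonzero multiples of the
first $K$ sine-product eigenfunctions of $A$. Then $a_1$ is a multiple of
$\prod_l\sin(\pi x_l)$ and, after reordering, $a_{1+l}/a_1$ is a nonzero multiple
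of $\cos(\pi x_l)$ for $l=1,\dots,d$. The map $\x\mapsto(\cos\pi x_l)_l$ is an
injective immersion of $\D$, so Assumption~\ref{ass}(ii) and (iii) hold. If
$f=y_d=0$, the unconstrained minimizer is $u=0$ and $\varphi(0)<1$. Hence (i)
holds for every $p>\varphi(0)$.
\end{example}

\subsection{Notation glossary}
Vectors are set in bold, $B(\x,r)$ is an open ball, and $\preceq$ is the order of
symmetric matrices. The constants $c,C>0$ depend on the problem data and, where
indicated by the context, on a fixed compact set. They do not depend on $N$ or on
the rule. Estimates hold for all $N$ beyond a threshold that may depend on the
rule. We put $\kappa(r):=rf_\chi(r)$. Products of $\kappa$ with polynomials are
set to zero at $r=\infty$.

With $L:=3\operatorname{diam}\D$, define
\[
 \Gamma=\frac1{2\pi}\log\frac L{|\x|},\quad
 \Lambda=\frac{|\x|^2}{8\pi}\Big(\log\frac L{|\x|}+1\Big)\quad(d=2),
 \qquad
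 \Gamma=\frac1{4\pi|\x|},\quad \Lambda=\frac{|\x|}{8\pi}\quad(d=3).
\]
Then $-\Delta\Gamma=\delta_0$ and $\Delta\Lambda=\Gamma$. With $\bs n=\x/|\x|$, the
Hessian $D^2\Lambda$ equals $\frac\Gamma2I+\frac1{8\pi}(I-2\bs n\bs n^T)$ for
$d=2$ and $\frac\Gamma2(I-\bs n\bs n^T)$ for $d=3$. Hence
\begin{equation}\label{eq:half}
 0\preceq D^2\Lambda(\x)\preceq\Big(\frac{\Gamma(\x)}2+\frac1{8\pi}\Big)I
 \qquad(0<|\x|\le\operatorname{diam}\D).
\end{equation}
Measures are finite and nonnegative. For a measure $\mu$ on $\D$, we write $G\mu$
for its Green potential, the lower semicontinuous superharmonic representative of
$A^{-1}\mu$. We use the following standard facts; see, e.g., \cite{Lan}.
\begin{itemize}
\item $\|G\mu\|_{L^2}\le C\mu(\D)$. The function $\Gamma*\mu-G\mu$ is harmonic in
$\D$ and lies between $0$ and $C\mu(\D)/\dist(\x,\partial\D)$.
\item If $\int G\mu\,d\mu<\infty$, then $G\mu\in H^1_0(\D)$ and
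$\|\nabla G\mu\|_{L^2}^2=\int G\mu\,d\mu$.
\item If $\mu$ has compact support and $G\mu\le M$ there, then $G\mu\le M$ in $\D$
(maximum principle).
\end{itemize}

\section{Optimality conditions and contact sets}\label{sec:opt}

\subsection{Convergence of controls and multipliers}

\begin{lemma}\label{lem:cons}
Problem \eqref{eq:exact} has a unique solution $u^*$. It satisfies
$b^{u^*}>0$ on $\bar\D$ and $\nabla\J(u^*)\ne0$. For large $N$, problem
\eqref{eq:sampled} has a solution, and any choice of solutions satisfies
$u_N\to u^*$ in $L^2(\D)$.
\end{lemma}
\begin{proof}
We have $A^{-1}1>0$ in $\D$, while $\bs a=0$ and $b^u=\bar y$ on $\partial\D$.
Hence the constant controls $-t$ satisfy $\varphi(-t)\to1$ as $t\to\infty$. The
feasible set is therefore nonempty. It is weakly sequentially closed and convex,
so the solution exists and is unique \cite[Thms.~2.1 and 2.2]{HSW}. If
$b^{u^*}(\x)\le0$ at some $\x\in\D$, then $\varphi(u^*)\le1/2$ because
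$\bs a(\x)\ne0$. Thus $b^{u^*}>0$. Assumption~\ref{ass}(i) gives
$\nabla\J(u^*)\ne0$.

Suppose that $\tilde u_N\rightharpoonup u$ in $L^2$. Then $b^{\tilde u_N}\to b^u$
uniformly. The law of $r\vv$ under $\mu_\chi\otimes\sigma_N$ converges weakly to
$\mathcal N(0,I)$, so
$\limsup\varphi_N(\tilde u_N)\le\mathbb P(\bs a\cdot\bs\zeta\le b^u+t\text{ on }\bar\D)$
for each $t>0$. Letting $t\downarrow0$ gives
$\limsup\varphi_N(\tilde u_N)\le\varphi(u)$. For fixed $N$, the same argument shows
that the feasible set of \eqref{eq:sampled} is weakly sequentially closed.

Passing from $u^*$ to $u^*-t$ with $t>0$ strictly increases every finite radius.
Hence $\varphi_N(u^*-t)\to\varphi(u^*-t)>p$. It follows that $u_N$ exists for large
$N$ and that $\limsup\J(u_N)\le\J(u^*)$. Every weak cluster point of $(u_N)$ is
feasible for \eqref{eq:exact} and thus equals $u^*$. Finally,
$\J(u_N)\to\J(u^*)$ implies strong convergence.
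\end{proof}

Write $b_N:=b^{u_N}$, $\rho_N:=\rho(u_N,\cdot)$ and
$g_N:=\alpha^{-1}A^{-1}(y_0^{u_N}-y_d)$, so that $\nabla\J(u_N)=\alpha(u_N+g_N)$.
If $\rho_N(\vv)<\infty$, define the \emph{gap} and the \emph{contact set} by
\[
 z_{N,\vv}:=b_N-\rho_N(\vv)\,\bs a\cdot\vv\ \ge0,\qquad
 \mathcal C_N(\vv):=\{\x\in\bar\D:z_{N,\vv}(\x)=0\}.
\]
The contact set is a nonempty compact subset of $\D$. A star denotes the same
objects for $u^*$. By Lemma~\ref{lem:cons}, $b_N\to b^*$ and $g_N\to g^*$ in
$H^2(\D)\subset C^{0,1/2}(\bar\D)$, and $1/\rho_N\to1/\rho^*$ uniformly. In
particular, $b_N\ge c$ and $\rho_N\ge c$. If $\vv_N\to\vv$ and
$\rho^*(\vv)<\infty$, then all cluster points of sequences
$\x_N\in\mathcal C_N(\vv_N)$ lie in $\mathcal C^*(\vv)$.

\begin{lemma}\label{lem:kkt}
For large $N$, there are $\lambda_N>0$ and measures $\mu_{N,i}$ on
$\mathcal C_N(\vv_i)$, equal to zero if $\rho_N(\vv_i)=\infty$, such that
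\begin{equation}\label{eq:kkt}
 u_N=-g_N-G\mu_N,\qquad \mu_N=\sum_i\mu_{N,i},\qquad
 \int b_N\,d\mu_{N,i}=\lambda_N\gamma_i\,\kappa(\rho_N(\vv_i)).
\end{equation}
For almost all $\vv$ with $\rho^*(\vv)<\infty$, the set $\mathcal C^*(\vv)$ is a
single point $\x(\vv)$. Moreover, $\lambda_N\to\lambda^*>0$, $\mu_N\to\mu^*$
weakly, and $u^*=-g^*-G\mu^*$, where
\begin{equation}\label{eq:mstar}
 \mu^*=\int_{\{\rho^*<\infty\}}m(\vv)\,\delta_{\x(\vv)}\,d\sigma(\vv),\qquad
 m(\vv):=\frac{\lambda^*\kappa(\rho^*(\vv))}{b^*(\x(\vv))}.
\end{equation}
\end{lemma}
\begin{proof}
The function $t\mapsto F_\chi(1/t)$ is $C^1$ on $[0,\infty)$, with derivative zero
at $0$. Danskin's formula applied to \eqref{eq:rho} gives
\begin{equation}\label{eq:dir}
 \varphi_N'(u_N;h)=-\sum_{i:\,\rho_N(\vv_i)<\infty}\gamma_i\,\kappa(\rho_N(\vv_i))
 \max_{\mathcal C_N(\vv_i)}\frac{A^{-1}h}{b_N}
 =-\max_{\hat\mu\in\mathcal M_N}(G\hat\mu,h)_{L^2}.
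\end{equation}
Here $\mathcal M_N$ consists of the measures
$\sum_i\gamma_i\kappa(\rho_N(\vv_i))\,b_N^{-1}\pi_i$, where $\pi_i$ is a
probability measure on $\mathcal C_N(\vv_i)$. Since $\nabla\J(u_N)\ne0$, we have
$\varphi_N(u_N)=p<1$, so some radius is finite. Thus the convex, weakly compact
set $G\mathcal M_N\subset L^2$ does not contain $0$. By optimality, no $h$
satisfies both $\J'(u_N)h<0$ and $\varphi_N'(u_N;h)>0$. By separation, $0$ lies in
the convex hull of $\{\nabla\J(u_N)\}\cup G\mathcal M_N$. This yields
\eqref{eq:kkt} with $\mu_N=\lambda_N\hat\mu_N$ and $\hat\mu_N\in\mathcal M_N$.

The function $1/\rho^*$ is the support function of the range of $\bs a/b^*$ and is
differentiable almost everywhere. At a point of differentiability with
$\rho^*<\infty$, all contact points have the same value of $\bs a/b^*$. They
coincide by Assumption~\ref{ass}(ii). The convergence of contact points noted
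above and the extended continuous mapping theorem now give
\[
 \hat\mu_N\to\hat\mu^*:=\int_{\{\rho^*<\infty\}}
 \frac{\kappa(\rho^*(\vv))}{b^*(\x(\vv))}\,\delta_{\x(\vv)}\,d\sigma(\vv)
 \quad\text{weakly}.
\]
Integrating \eqref{eq:kkt} gives
$\lambda_N\int A^{-1}1\,d\hat\mu_N=-\int_\D(u_N+g_N)$. Since
$\int A^{-1}1\,d\hat\mu^*>0$, the sequence $\lambda_N$ has a finite limit
$\lambda^*$, and $u^*=-g^*-\lambda^*G\hat\mu^*$. As $\nabla\J(u^*)\ne0$, this limit
is positive.
\end{proof}

From now on, the point values of $u_N$ and $u^*$ are those given by these
formulas.

\subsection{Contact sets and loss of differentiability}
Put $R_N:=b_N+\Lambda*\mu_N$. Since $\Delta b_N=f+u_N$,
\begin{equation}\label{eq:R}
 \Delta R_N=f-g_N+(\Gamma*\mu_N-G\mu_N).
\end{equation}
The right-hand side is locally bounded in a H\"older norm, uniformly in $N$. Also,
$R_N\to R^*:=b^*+\Lambda*\mu^*$ uniformly. Interior Schauder estimates give
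$R_N\to R^*$ in $C^2_{\rm loc}(\D)$, and they give $\bs a\in C^2(\D)$. Thus only the
last term in
\begin{equation}\label{eq:gap}
 z_{N,\vv}=R_N-\rho_N(\vv)\,\bs a\cdot\vv-\Lambda*\mu_N
\end{equation}
can be singular.

\begin{lemma}\label{lem:contact}
Consider either the exact problem or the sampled problem with large $N$, and drop
the index. Let $\rho=\rho(\vv)<\infty$ and $\x_0\in\mathcal C(\vv)$. Then
\begin{equation}\label{eq:pot}
 G\mu(\x_0)\le C(1+\rho),\qquad \Gamma*\mu(\x_0)\le C(1+\rho^2),
\end{equation}
where $C$ depends only on the data. The measure $\mu$ has no atoms, and
$b\in C^1(\D)$. If $\D'\subset\D$ is compact and $\x_0,\x\in\D'$, then
\begin{equation}\label{eq:jet}
 |\nabla b(\x)-\nabla b(\x_0)|\le C_{\D'}(1+\rho)|\x-\x_0|,\qquad
 \big|T(\x)\vv-\rho^{-1}(b,\nabla b)(\x)\big|\le C_{\D'}|\x-\x_0| .
\end{equation}
\end{lemma}
\begin{proof}
For a continuous function $\psi$, let $\Delta_s\psi$ be $2d/s^2$ times the
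difference between its mean over $\partial B(\x_0,s)$ and $\psi(\x_0)$. The gap is
minimal at $\x_0$, so $\Delta_sz_\vv\ge0$. The quantities
$\Delta_s\Lambda(\cdot-\x')$ are nonnegative and tend to $\Gamma(\x_0-\x')$ as
$s\to0$. This includes the value $+\infty$ for $\x'=\x_0$. Fatou's lemma and
\eqref{eq:gap} give
\[
 \Gamma*\mu(\x_0)\le\Delta R(\x_0)+\rho\,\bs e(\x_0)\cdot\vv .
\]
By \eqref{eq:R}, this means $G\mu(\x_0)\le(f-g+\rho\,\bs e\cdot\vv)(\x_0)$, which
proves the first bound. We also have
$c\le b(\x_0)\le\rho|\bs a(\x_0)|\le C\rho\dist(\x_0,\partial\D)^{1/2}$. The
estimate for $\Gamma*\mu-G\mu$ then gives the second bound.

An atom of $\mu$ would be a contact point with infinite potential, so there is
none. On $\D'$, the function $\Gamma*\mu-G\mu$ is bounded, and hence
$\Gamma*\mu(\x_0)\le C_{\D'}(1+\rho)$. Lemma~\ref{lem:kernel} now gives
$b\in C^1(\D)$ and the first estimate in \eqref{eq:jet}. The second follows from
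the first, from $\rho\,T(\x_0)\vv=(b,\nabla b)(\x_0)$, and from $\rho\ge c$.
\end{proof}

\begin{proposition}\label{prop:basic}
For every sampling rule, $u_N\to u^*$ weakly in $H_0^1(\D)$ and strongly in
$L^q(\D)$ for all $q<\infty$. For large $N$, each set $\mathcal C_N(\vv_i)$ with
$\rho_N(\vv_i)<\infty$ is uncountable, and $\varphi_N$ is not G\^ateaux
differentiable at $u_N$.
\end{proposition}
\begin{proof}
By \eqref{eq:kkt} and \eqref{eq:pot},
$\int G\mu_N\,d\mu_N\le C\sup_r(1+r)\kappa(r)$. Hence $u_N$ is bounded in $H^1_0$.
Next, let $\mu^{(j)}$ be the sum of those $\mu_{N,i}$ with
$j\le\rho_N(\vv_i)<j+1$. The maximum principle gives
$\|G\mu^{(j)}\|_{L^\infty}\le C(1+j)$, while
$\|G\mu^{(j)}\|_{L^2}\le C\sup_{[j,j+1]}\kappa$. Interpolating and summing over
$j\ge0$ bounds $u_N$ in each $L^q$. Both convergence statements now follow from
Lemma~\ref{lem:cons}.

Each of the contact sets carries the nonzero atomless measure $\mu_{N,i}$ and is
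therefore uncountable. The functionals $h\mapsto(A^{-1}h)(\x)/b_N(\x)$ differ for
different $\x\in\D$. Hence \eqref{eq:dir} is a nonempty sum of concave, nonlinear
functions of $h$, and so it is not linear.
\end{proof}

By \eqref{eq:gap}, \eqref{eq:pot} and Lemma~\ref{lem:kernel}, the gap has a
second-order Taylor expansion at each of its contact points. We call the matrix
in this expansion its Hessian. It is positive semidefinite, and the next lemma
shows that it is very degenerate.

\begin{lemma}\label{lem:rank}
At $\mu_{N,i}$-almost every point, the Hessian of $z_{N,\vv_i}$ has a kernel of
dimension at least $d-1$.
\end{lemma}
\begin{proof}
Let $\mathcal C=\mathcal C_N(\vv_i)$, and let $E\subset\mathcal C$ be the set where
the kernel has dimension at most $d-2$. If $\x\to\x_0$ within $\mathcal C$, every
cluster point of $(\x-\x_0)/|\x-\x_0|$ lies in the kernel at $\x_0$. For $d=2$, the
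points of $E$ are thus isolated in $\mathcal C$. So $E$ is countable and has
measure zero.

For $d=3$, fix a countable dense set of unit vectors. For each $\x_0\in E$, there
are a vector $\bs n$ from this set and $k\in\mathbb N$ such that
$|\bs n\cdot(\x-\x_0)|\ge|\x-\x_0|/2$ on $\mathcal C\cap B(\x_0,1/k)$. The points
with given $(\bs n,k)$ in a ball of diameter less than $1/k$ form a Lipschitz image
of a bounded subset of $\R$. Hence $E$ is covered by countably many curves of
finite length. A set of finite length in $\R^3$ has Newtonian capacity zero
\cite[Thm.~8.7]{Mat}. It is therefore a null set for $\mu_{N,i}$, whose Newtonian
energy is finite by \eqref{eq:pot}.
\end{proof}

\subsection{Contact points of the exact problem}
For the exact problem, the Hessian of the gap is almost never degenerate. To see
this, we use the following consequence of Assumption~\ref{ass}(iii). If
$\D'\subset\D$ is compact, $\x\in\D'$ and $\bs\beta\in\R^{d+1}$, then
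\begin{equation}\label{eq:small}
 \sigma\big(\{\vv:\dist(T(\x)\vv,\R\bs\beta)\le t\}\big)\le C_{\D'}\,t^d .
\end{equation}
Indeed, $T(\x)$ has a right inverse that is bounded on $\D'$. Every such $\vv$ thus
lies within distance $Ct$ of a fixed subspace of codimension at least $d$.

\begin{lemma}\label{lem:regular}
The measure $\mu^*$ has a locally bounded density, $b^*\in C^2(\D)$, and
$u^*\in C(\D)$. Let $\mathcal V$ be the set of $\vv$ such that
$\rho^*(\vv)<\infty$, the contact point $\x(\vv)$ is unique, and
\[
 H(\vv):=D^2z^*_\vv(\x(\vv))
\]
is positive definite. Then $\mathcal V$ is open and has full measure in
$\{\rho^*<\infty\}$. The functions $\x$, $m$ and $H$ are continuous on
$\mathcal V$.
\end{lemma}
\begin{proof}
By \eqref{eq:jet} and \eqref{eq:small}, the directions that have a contact point
in $B(\x,t)$ have measure at most $Ct^d$, locally uniformly in $\x$. Since $m$ is
bounded, $\mu^*$ has a locally bounded density. Hence $G\mu^*\in C(\D)$ and
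$\Lambda*\mu^*\in C^2(\D)$.

By Assumption~\ref{ass}(iii), the set
$\{(\x,\bs s)\in\D\times\R^K:T(\x)\bs s=(b^*,\nabla b^*)(\x)\}$ is a $C^1$ manifold
of dimension $K-1$. If $H(\vv)\bs n=0$ with $\bs n\ne0$, then $(\bs n,0)$ is tangent
to it at $(\x(\vv),\rho^*(\vv)\vv)$. Thus $\vv$ is a critical value of the map
$(\x,\bs s)\mapsto\bs s/|\bs s|$ into $\mathbb S^{K-1}$. By Sard's theorem for
$C^1$ maps between manifolds of equal dimension, such $\vv$ form a null set.

Finally, let $\vv\in\mathcal V$. For nearby directions, all contact points lie in a
small ball around $\x(\vv)$ on which the gap is strictly convex. This proves
openness and continuity.
\end{proof}

For $\vv\in\mathcal V$, let $0<h_1(\vv)\le\dots\le h_d(\vv)$ be the eigenvalues of
$H(\vv)$, and define
\begin{equation}\label{eq:S}
 S(\vv):=\min\{h_1+\dots+h_d,\ 2(h_1+\dots+h_{d-1})\}.
\end{equation}
Then $S=2h_1$ for $d=2$, and $2h_2\le S\le4h_2$ for $d=3$. Moreover,
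\begin{equation}\label{eq:trace}
 \tr H(\vv)=(f+u^*+\rho^*(\vv)\,\bs e\cdot\vv)(\x(\vv))\le C(1+\rho^*(\vv)),
\end{equation}
so the product $Sm$ is bounded.

We fix an increasing sequence of compact subsets of $\mathcal V$, with positive
measure and $\sigma$-null boundaries, whose interiors cover $\mathcal V$. The
letter $V$ always denotes one of them. By compactness,
\begin{equation}\label{eq:tau}
 \tau_N:=N^{-1/2}+\sup\{|\x-\x(\vv)|:\vv\in V,\ \x\in\mathcal C_N(\vv)\}\to0 .
\end{equation}
By \eqref{eq:kkt}, we have, uniformly for $\vv_i\in V$,
\begin{equation}\label{eq:mass}
 \mu_{N,i}(\D)=\gamma_i\,(m(\vv_i)+o(1)).
\end{equation}
The remaining rays satisfy
\begin{equation}\label{eq:tail}
 \limsup_{N\to\infty}\sum_{\vv_i\notin V}(1+\rho_N(\vv_i)^2)\,\mu_{N,i}(\D)
 \le\epsilon(V):=C\int_{\mathbb S^{K-1}\setminus V}(1+(\rho^*)^2)\,\kappa(\rho^*)\,d\sigma .
\end{equation}
Here $C$ is independent of $V$, so $\epsilon(V)\to0$ as $V\uparrow\mathcal V$.

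\section{Lower bounds for arbitrary sampling rules}\label{sec:lower}

Lemmas~\ref{lem:rank} and~\ref{lem:regular} show that sampling changes the
Hessian of the gap by an amount that does not tend to zero. We now convert this
change into a change of the control.

\subsection{Localization}
\begin{lemma}\label{lem:local}
Given $V$, there are $r_N\to0$ with $\tau_N/r_N^2\to0$ such that the following
holds. Let $\mu_N^\vv$ be the restriction of $\mu_N$ to $B(\x(\vv),r_N)$. Then
$F_{N,\vv}:=z_{N,\vv}+\Lambda*\mu_N^\vv$ is $C^2$ in this ball. Uniformly for
$\vv\in V$ and $\x\in B(\x(\vv),4\tau_N)$,
\begin{equation}\label{eq:local}
 \mu_N^\vv(\D)=o(1),\qquad D^2F_{N,\vv}(\x)=H(\vv)+o(1),\qquad
 (u^*-u_N)(\x)=\Gamma*\mu_N^\vv(\x)+o(1).
\end{equation}
\end{lemma}
\begin{proof}
The points $\x(\vv)$, $\vv\in V$, form a compact subset of $\D$, and $\mu^*$ does
not charge spheres. For each fixed $r>0$, weak convergence of $\mu_N$ therefore
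gives
\[
 \sup_{\vv\in V}\Big|\int_{|\x'-\x(\vv)|\ge r}D^2\Lambda(\x(\vv)-\x')\,
 d(\mu_N-\mu^*)(\x')\Big|\to0 .
\]
Choose $r_N\to0$ so slowly that this remains true with $r=r_N$ and that
$\tau_N/r_N^2\to0$. Since $\mu^*$ has no atoms, $\mu_N^\vv(\D)=o(1)$.

By \eqref{eq:gap},
$F_{N,\vv}=R_N-\rho_N(\vv)\bs a\cdot\vv-\Lambda*(\mu_N-\mu_N^\vv)$. The density of
$\mu^*$ is locally bounded, so the ball $B(\x(\vv),r_N)$ contributes $o(1)$ to
$D^2\Lambda*\mu^*(\x(\vv))$. Together with $R_N\to R^*$ in $C^2_{\rm loc}$, this
proves the second estimate at $\x=\x(\vv)$. Moving $\x$ by at most $4\tau_N$ changes
the Hessian of the convolution term by $O(\tau_N/r_N^2)$, and that of the other
terms by $o(1)$.

Finally, $\Delta F_{N,\vv}=f+\rho_N(\vv)\bs e\cdot\vv+u_N+\Gamma*\mu_N^\vv$. This
holds at every point of the ball, since $\Gamma*\mu_N^\vv-G\mu_N$ is harmonic
there. Comparing with the identity in \eqref{eq:trace} and using the continuity of
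$u^*$ gives the third estimate.
\end{proof}

\subsection{Depth of the spikes and errors in $L^\infty$ and $H^1$}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and consider any sampling rule. For each $V$,
uniformly over the nodes $\vv_i\in V$,
\begin{equation}\label{eq:depth}
 2h_{d-1}(\vv_i)-o(1)\le u^*-u_N\le S(\vv_i)+o(1)\qquad\mu_{N,i}\text{-almost everywhere}.
\end{equation}
Moreover,
\begin{equation}\label{eq:Linf}
 \liminf_{N\to\infty}\|u_N-u^*\|_{L^\infty}\ge2\sup_{\mathcal V}h_{d-1}>0,
\end{equation}
and
\begin{equation}\label{eq:H1}
\begin{aligned}
 0<2\int_{\mathcal V}h_{d-1}\,m\,d\sigma
 &\le\liminf_{N\to\infty}\|\nabla(u_N-u^*)\|_{L^2}^2\\
 &\le\limsup_{N\to\infty}\|\nabla(u_N-u^*)\|_{L^2}^2
 \le\int_{\mathcal V}S\,m\,d\sigma .
\end{aligned}
\end{equation}
In particular, for $d=2$, every rule satisfies
\[
 \lim_{N\to\infty}\|\nabla(u_N-u^*)\|_{L^2}^2=2\int_{\mathcal V}h_1\,m\,d\sigma .
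\]
\end{theorem}
\begin{proof}
Let $\vv=\vv_i\in V$, $\x_0\in\mathcal C_N(\vv)$, and
$Q:=D^2\Lambda*\mu_N^\vv(\x_0)$. By Lemmas~\ref{lem:local} and~\ref{lem:kernel}, the
Hessian of the gap at $\x_0$ is $H(\vv)-Q+o(1)$, and
$(u^*-u_N)(\x_0)=\tr Q+o(1)$. Positive semidefiniteness of this Hessian and
\eqref{eq:half} give
\begin{equation}\label{eq:Q}
 Q\preceq H(\vv)+o(1)I,\qquad Q\preceq\big(\tfrac12\tr Q+o(1)\big)I .
\end{equation}
The first inequality implies $\tr Q\le\tr H(\vv)+o(1)$. Let $\bs n$ be a unit
eigenvector of $H(\vv)$ for $h_d$. The second inequality, followed by the trace of
the first over $\bs n^\perp$, gives
\[
 \tr Q\le2(\tr Q-\bs n^TQ\bs n)+o(1)\le2(h_1+\dots+h_{d-1})+o(1).
\]
This proves the upper bound in \eqref{eq:depth}.

By Lemma~\ref{lem:rank}, for $\mu_{N,i}$-almost every $\x_0$ the kernel of the
Hessian has dimension at least $d-1$. By the min-max principle, it contains a unit
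vector $\bs n$ with $\bs n^TH(\vv)\bs n\ge h_{d-1}$. Hence
\[
 h_{d-1}\le\bs n^TQ\bs n+o(1)\le\tfrac12\tr Q+o(1),
\]
which is the lower bound in \eqref{eq:depth}.

The function $u^*-u_N$ is lower semicontinuous in $\D$, so none of its values
exceeds its essential supremum. Every neighborhood of a point of $\mathcal V$
contains a node for large $N$. Thus \eqref{eq:depth} implies \eqref{eq:Linf}.

We have $g_N\to g^*$ strongly and $G\mu_N\to G\mu^*$ weakly in $H_0^1$. Therefore
\[
 \|\nabla(u_N-u^*)\|_{L^2}^2=\int G\mu_N\,d\mu_N-\int G\mu^*\,d\mu^*+o(1).
\]
By \eqref{eq:pot} and \eqref{eq:tail}, the directions outside $V$ contribute at most
$C\epsilon(V)+o(1)$ to each integral, with $C$ independent of $V$. For the others,
write $G\mu_N=G\mu^*+(u^*-u_N)+o(1)$. By \eqref{eq:tau} and \eqref{eq:mass},
\[
 \sum_{\vv_i\in V}\int G\mu^*\,d\mu_{N,i}\to\int_VG\mu^*(\x(\vv))\,m(\vv)\,d\sigma(\vv),
\]
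which is the contribution of $V$ to $\int G\mu^*\,d\mu^*$. Consequently,
\begin{equation}\label{eq:energy}
 \limsup_{N\to\infty}\Big|\,\|\nabla(u_N-u^*)\|_{L^2}^2
 -\sum_{\vv_i\in V}\int(u^*-u_N)\,d\mu_{N,i}\Big|\le C\epsilon(V).
\end{equation}
Insert \eqref{eq:depth} and \eqref{eq:mass}, let $N\to\infty$, and then let
$V\uparrow\mathcal V$. This proves \eqref{eq:H1}.
\end{proof}

All bounds in the theorem are determined by the exact problem. The weight
$\gamma_i$ fixes the mass of the multiplier on a ray, but it does not enter the
bounds for the depth of the spike.

\subsection{Error in $L^2$}
\begin{theorem}\label{thm:L2}
Under Assumption~\ref{ass}, there is $c>0$, depending only on the problem data,
such that every sampling rule satisfies $\|u_N-u^*\|_{L^2}\ge cN^{-2/d}$ for all
large $N$.
\end{theorem}
\begin{proof}
Let $M:=\mu^*(\D)$. Fix $V$ with $\epsilon(V)<M/4$, and fix
$\psi_0\in C_c^\infty(\D;[0,1])$ with $\int\psi_0\,d\mu^*\ge3M/4$. Put
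$E:=\|u_N-u^*\|_{L^2}$, which is positive for large $N$ by \eqref{eq:Linf}. We may
assume that $E\le N^{-2/d}$.

We first locate the contact sets. The function $\eta:=b_N-b^*$ satisfies
$\|\eta\|_{L^\infty}+\|\nabla\eta\|_{L^6}\le CE$. In particular,
$|\rho_N-\rho^*|\le CE$ on $V$. Let $\vv\in V$ and $\x_0\in\mathcal C_N(\vv)$.
Averaging $\nabla\eta$ over $B(\x_0,s)$ with $s=E^{2/3}$, and using \eqref{eq:jet}
and $b^*\in C^2(\D)$, we obtain
\[
 |\nabla\eta(\x_0)|\le Cs+Cs^{-d/6}E\le CE^{2/3}.
\]
Since $\nabla z_{N,\vv}(\x_0)=0$, it follows that
$|\nabla z^*_\vv(\x_0)|\le CE^{2/3}$. The functions $z_\vv^*$ are strongly convex
near $\x(\vv)$, uniformly for $\vv\in V$. In view of \eqref{eq:tau},
\begin{equation}\label{eq:close}
 |\x_0-\x(\vv)|\le CE^{2/3}=o(N^{-1/d}).
\end{equation}

Let $t=\delta N^{-1/d}$ with $\delta>0$ fixed. Mollify, at radius $t$, the indicator
function of the complement of $\bigcup_{\vv_i\in V}B(\x(\vv_i),2t)$, and multiply
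by $\psi_0$. The resulting function $\psi$ satisfies $|\Delta\psi|\le Ct^{-2}$. It
equals $\psi_0$ outside at most $N$ balls of radius $3t$. By \eqref{eq:close}, it
vanishes on $\mathcal C_N(\vv_i)$ for all $\vv_i\in V$. Lemma~\ref{lem:regular} and
\eqref{eq:tail} give
\[
 \int\psi\,d(\mu^*-\mu_N)\ge\tfrac34M-C\delta^d-\tfrac14M\ge\tfrac14M
\]
if $\delta$ is small enough. On the other hand, this integral equals
$-\int_\D\Delta\psi\,(G\mu^*-G\mu_N)$, which is at most $Ct^{-2}E$ by
\eqref{eq:kkt}. Hence $E\ge ct^2$.
\end{proof}

\section{Exact limit for Monte Carlo sampling in three dimensions}\label{sec:mc}

In this section, $d=3$ and the directions are MC samples. We show that the upper
bound in \eqref{eq:H1} is attained. We work on the event of probability one on
which $\sigma_N\to\sigma$, and abbreviate $\mathcal C_i:=\mathcal C_N(\vv_i)$.

\subsection{Separation of contact sets}
The sets $\mathcal C_i$ are not independent, since each depends on the whole
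sample through $u_N$. We deal with this by a union bound over the possible states.

\begin{lemma}\label{lem:sep}
Given $V$ and $\theta\in(0,1)$, there is $\delta>0$ such that the following holds
almost surely for all large $N$. After at most $\theta N$ indices are removed from
$\{i:\vv_i\in V\}$, the remaining sets $\mathcal C_i$ have mutual distances at least
$\delta N^{-1/3}$.
\end{lemma}
\begin{proof}
Let $t=\delta N^{-1/3}$, and let $\D'\subset\D$ be a compact neighborhood of
$\x(V)$. Choose a $t$-net $X$ of $\D'$ with at most $Ct^{-3}$ points.

The function $\Delta(b_N-b^*)=u_N-u^*$ is bounded in $H^1$. By interior regularity,
$b_N-b^*$ is bounded in $H^3$ near $\D'$, and the bound is deterministic for large
$N$. The unit ball of $H^2$ on a cube in $\R^3$ can be covered by
$\exp(Ct^{-3/2})$ balls of radius $t$ in the maximum norm \cite{BS}. Apply this,
after a cutoff, to $b_N-b^*$ and its first derivatives. We obtain a deterministic
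family of at most $\exp(C_\delta N^{1/2})$ functions $\bs\beta:\D'\to\R^4$, one of
which is within $t$ of $(b_N,\nabla b_N)$ on $\D'$.

For each $\bs\beta$ in the family, define
\[
 Z_i:=\{\x\in X:\dist(T(\x)\vv_i,\R\bs\beta(\x))\le C_1t\}.
\]
By \eqref{eq:jet}, we can choose $C_1$ independently of $\delta$ so that the
following holds for the approximating $\bs\beta$. If $\vv_i\in V$, then $Z_i$
contains every point of $X$ within $2t$ of $\mathcal C_i$. Thus, if
$\vv_i,\vv_k\in V$ and $\dist(\mathcal C_i,\mathcal C_k)<t$, then
$Z_i\cap Z_k\ne\emptyset$.

Now fix $\bs\beta$. The sets $Z_i$ are independent. By \eqref{eq:small},
$\mathbb P(\x\in Z_i)\le C_2t^3$ and hence $\mathbb E\,\#Z_i\le C_3$. Call $i$
\emph{large} if $\#Z_i>4C_3/\theta$. This has probability at most $\theta/4$. Remove
$i$ if it is large, or if $Z_i$ meets $Z_k$ for some $k<i$ that is not large. Given
$\vv_1,\dots,\vv_{i-1}$, the probability of removal is at most
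\[
 \theta/4+N(4C_3/\theta)\,C_2t^3\le\theta/2
\]
if $\delta$ is small enough. By the Azuma--Hoeffding inequality, more than
$\theta N$ indices are removed with probability at most $\exp(-\theta^2N/2)$. The
remaining sets $Z_i$ are pairwise disjoint. A union bound over $\bs\beta$ and the
Borel--Cantelli lemma complete the proof.
\end{proof}

\begin{lemma}\label{lem:others}
Almost surely, for each $V$ and with $\mu_N^\vv$ from Lemma~\ref{lem:local},
\[
 \sum_{\vv_i\in V}\int\Gamma*(\mu_N^{\vv_i}-\mu_{N,i})\,d\mu_{N,i}\to0 .
\]
\end{lemma}
\begin{proof}
The terms are nonnegative, and their sum is at most
\[
 \sum_{i\ne k}\iint_{|\x-\x'|<2r_N}\Gamma(\x-\x')\,d\mu_{N,k}(\x')\,d\mu_{N,i}(\x).
\]
Apply Lemma~\ref{lem:sep} to a set $V'$ from our sequence and a rational $\theta$,
and let $I$ be the set of remaining indices. By \eqref{eq:kkt}, \eqref{eq:pot} and
\eqref{eq:tail}, the pairs with an index outside $I$ contribute at most
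\[
 2\sum_{i\notin I}\int\Gamma*\mu_N\,d\mu_{N,i}\le C(\epsilon(V')+\theta)+o(1),
\]
where $C$ is independent of $V'$ and $\theta$.

Let $i\in I$ and $\x\in\mathcal C_i$. By separation and a volume comparison, at most
$C\delta^{-3}Ns^3$ of the sets $\mathcal C_k$, $k\in I\setminus\{i\}$, meet
$B(\x,s)$, for every $s>0$. Each carries mass at most $C/N$. Summing over dyadic
shells, the pairs within $I$ contribute at most $C\delta^{-3}r_N^2=o(1)$. Now let
$V'\uparrow\mathcal V$ and $\theta\to0$.
\end{proof}

\subsection{Limit of the error}
\begin{theorem}\label{thm:mc}
Let $d=3$ and let Assumption~\ref{ass} hold. Under MC sampling, almost surely,
\begin{equation}\label{eq:mc}
 \lim_{N\to\infty}\|\nabla(u_N-u^*)\|_{L^2}^2
 =\int_{\mathcal V}\min\{h_1+h_2+h_3,\ 2(h_1+h_2)\}\,m\,d\sigma ,
\end{equation}
and $\liminf_{N\to\infty}N^{2/q}\|u_N-u^*\|_{L^q}>0$ for every $q\in[1,\infty)$.
\end{theorem}
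\begin{proof}
Fix $V$. By \eqref{eq:mass}, $M_i:=\mu_{N,i}(\D)$ lies between $c/N$ and $C/N$ for
$\vv_i\in V$. By Lemma~\ref{lem:others} and Markov's inequality, there is a sequence
$t_N\to0$ such that all but $o(N)$ of these indices admit a point
$\x_i\in\mathcal C_i$ with
\begin{equation}\label{eq:good}
 \Gamma*(\mu_N^{\vv_i}-\mu_{N,i})(\x_i)\le t_N .
\end{equation}
Call these indices \emph{good}. We claim that, uniformly over good indices,
\begin{equation}\label{eq:claim}
 \operatorname{diam}\mathcal C_i\le C/N,\qquad
 \int\Gamma*\mu_{N,i}\,d\mu_{N,i}\ge M_i\,(S(\vv_i)-o(1)).
\end{equation}

Write
\[
 z_{N,\vv_i}=F_{N,\vv_i}-\Lambda*(\mu_N^{\vv_i}-\mu_{N,i})-\Lambda*\mu_{N,i}
\]
on $B(\x_i,3\tau_N)$, a ball that contains $\mathcal C_i$. By \eqref{eq:good} and
Lemma~\ref{lem:kernel}, the middle term differs from an affine function by at most
$Ct_N|\x-\x_i|^2$. Let $\nu_N$ be the image of the probability measure
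$\mu_{N,i}/M_i$ under $\x\mapsto(\x-\x_i)/M_i$. By \eqref{eq:local} and the
homogeneity of $\Lambda$,
\[
 \tilde z_N(\x):=M_i^{-2}z_{N,\vv_i}(\x_i+M_i\x)
 =c_N+\bs\ell_N\cdot\x+\tfrac12\x^TH(\vv_i)\x+o(1)|\x|^2-\Lambda*\nu_N(\x)
\]
for some $c_N\in\R$ and $\bs\ell_N\in\R^3$. This holds uniformly for
$|\x|<3\tau_N/M_i$, and these radii tend to infinity.

We have $\tilde z_N\ge0=\tilde z_N(0)$, and $\Lambda*\nu_N$ has Lipschitz constant at
most $1/(8\pi)$. Hence $|\bs\ell_N|\le1/(8\pi)$ and
\[
 \tilde z_N(\x)\ge\big(\tfrac12h_1(\vv_i)-o(1)\big)|\x|^2-|\x|/(4\pi).
\]
The zeros of $\tilde z_N$ therefore lie in a fixed ball. This proves the first part
of \eqref{eq:claim}. It also shows that $c_N=\Lambda*\nu_N(0)$ is bounded.

Along any sequence of good indices, pass to a subsequence such that
$\vv_i\to\vv$, the coefficients $c_N$ and $\bs\ell_N$ converge, and $\nu_N\to\nu$
weakly. Then $\tilde z_N$ converges locally uniformly to $P-\Lambda*\nu\ge0$, where
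$P$ is a quadratic polynomial with Hessian $H(\vv)$, and
$\int(P-\Lambda*\nu)\,d\nu=0$. Lower semicontinuity of the Newtonian energy and
Lemma~\ref{lem:ellipsoid} give
\[
 \liminf M_i^{-1}\int\Gamma*\mu_{N,i}\,d\mu_{N,i}
 =\liminf\int\Gamma*\nu_N\,d\nu_N\ge\int\Gamma*\nu\,d\nu\ge S(\vv).
\]
This proves the second part of \eqref{eq:claim}.

By \eqref{eq:local}, $u^*-u_N\ge\Gamma*\mu_{N,i}-o(1)$ on $B(\x(\vv_i),4\tau_N)$ for
all $\vv_i\in V$. Hence \eqref{eq:claim} and \eqref{eq:mass} yield
\[
 \liminf_{N\to\infty}\sum_{\vv_i\in V}\int(u^*-u_N)\,d\mu_{N,i}\ge\int_VS\,m\,d\sigma .
\]
Together with \eqref{eq:energy} and the upper bound in \eqref{eq:H1}, this proves
\eqref{eq:mc}.

For a good index, the diameter bound and $M_i\ge c/N$ give
$\Gamma*\mu_{N,i}\ge c$ on $B(\x_i,1/N)$. Thus $u^*-u_N\ge c/2$ there for large $N$.
By Lemma~\ref{lem:sep} with $\theta<\sigma(V)/2$, at least $cN$ of these balls are
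pairwise disjoint. Their union has volume at least $cN^{-2}$, which proves the
$L^q$ bound.
\end{proof}

Since $S\le4h_2$, the lower bound in \eqref{eq:H1} is at least half of the limit
\eqref{eq:mc}. No sampling rule can therefore reduce the limiting $H^1$ error of MC
sampling by more than a factor $\sqrt2$.

\appendix
\section{Appendix}
The first lemma is a pointwise form of estimates that are familiar from the
biharmonic obstacle problem \cite{F73,CF}. The second solves the equilibrium
problem for a single ray.

\begin{lemma}\label{lem:kernel}
Let $\nu$ be a measure on $\D$, let $W:=\Lambda*\nu$, and let $\x_0\in\D$ satisfy
$\Gamma*\nu(\x_0)<\infty$. For $\x_0+\bs h\in\D$, the remainder
$W(\x_0+\bs h)-W(\x_0)-(\nabla\Lambda*\nu)(\x_0)\cdot\bs h$ is bounded in modulus by
$C|\bs h|^2\,\Gamma*\nu(\x_0)$. As $\bs h\to0$, it equals
\[
 \tfrac12\bs h^T(D^2\Lambda*\nu)(\x_0)\bs h+o(|\bs h|^2).
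\]
If $\nu$ has no atoms, then $W\in C^1(\D)$ and
$|\nabla W(\x_0+\bs h)-\nabla W(\x_0)|\le C|\bs h|\,\Gamma*\nu(\x_0)$.
\end{lemma}
\begin{proof}
We first show that, if $\x$ and $\x+\bs h$ are nonzero and have length at most
$\operatorname{diam}\D$, then
\begin{equation}\label{eq:kernel}
 |\nabla\Lambda(\x+\bs h)-\nabla\Lambda(\x)|\le C|\bs h|\,\Gamma(\x).
\end{equation}
For $d=3$, this holds because the unit vectors in the directions of $\x+\bs h$ and
$\x$ differ by at most $2|\bs h|/|\x|$. For $d=2$, the left-hand side is at most
$|\bs h|\int_0^1\Gamma(\x+t\bs h)\,dt$. With $s=|\bs h|/|\x|$,
\[
 \int_0^1\Gamma(\x+t\bs h)\,dt\le\Gamma(\x)-\frac1{2\pi}\int_0^1\log|1-ts|\,dt
 \le\Gamma(\x)+C\le C'\,\Gamma(\x).
\]
Integrating \eqref{eq:kernel} along a segment bounds the first-order Taylor
remainder of $\Lambda$ at $\x$ by $C|\bs h|^2\Gamma(\x)$. Integration against $\nu$
gives the first claim, and dominated convergence gives the second. Finally,
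$\nabla\Lambda$ is bounded on bounded sets and continuous away from $0$. Hence
$W\in C^1(\D)$ if $\nu$ has no atoms, and the last bound follows from
\eqref{eq:kernel}.
\end{proof}

\begin{lemma}\label{lem:ellipsoid}
Let $P$ be a quadratic polynomial on $\R^3$ whose Hessian $H$ has eigenvalues
$0<h_1\le h_2\le h_3$. Let $\nu$ be a compactly supported probability measure such
that $z:=P-\Lambda*\nu\ge0$ on $\R^3$ and $\int z\,d\nu=0$. Then
\[
 \int\Gamma*\nu\,d\nu\ge\min\{h_1+h_2+h_3,\ 2(h_1+h_2)\}.
\]
\end{lemma}
\begin{proof}
After a rigid motion, $P(\x)=\text{const}+\frac12\x^TH\x$ with $H$ diagonal. We
construct one solution with this Hessian and then show that it equals $\nu$.

Let $\bs n$ be uniformly distributed on $\mathbb S^2$. For $\bs s\in[0,\infty)^3$, put
$t(\bs n):=(\sum_ls_ln_l^2)^{1/2}$. Choose $\bs s$ to minimize the continuous
coercive function $\sum_lh_ls_l-\frac1{2\pi}\mathbb E\,t(\bs n)$. Its one-sided
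partial derivatives give
\[
 k_l:=\frac1{4\pi}\mathbb E\,\frac{n_l^2}{t(\bs n)}\le h_l,
 \qquad\text{with equality if }s_l>0 .
\]
Thus $\mathbb E[1/t]<\infty$, which requires at least two positive $s_l$. If all
three are positive, then $\sum_lk_l=\tr H$. If $s_j=0$, use polar coordinates
around the $j$th axis. The factor $\sin\vartheta$ in $t$ cancels the one in the
surface element. Since $\int_0^\pi\cos^2\vartheta\,d\vartheta=\int_0^\pi\sin^2\vartheta\,d\vartheta$,
we get $k_j=\sum_{l\ne j}k_l$, and hence $\sum_lk_l=2\sum_{l\ne j}h_l$. In both
cases,
\begin{equation}\label{eq:ksum}
 \frac1{4\pi}\mathbb E\,\frac1{t(\bs n)}=\sum_lk_l\ge\min\{\tr H,\ 2(h_1+h_2)\}.
\end{equation}

Let $\nu'$ be the image of the uniform distribution on $\mathbb S^2$ under
$\operatorname{diag}(\sqrt{s_l})$. It is supported on an ellipsoid or on a flat
ellipse. By Archimedes' theorem, its projection onto a direction $\bs n$ is uniform
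on $[-t(\bs n),t(\bs n)]$. For $t>0$ and $r\in\R$,
\[
 \frac1{2t}\int_{-t}^t|r-r'|\,dr'\le\frac t2+\frac{r^2}{2t},
 \qquad\text{with equality if }|r|\le t .
\]
Since $\Lambda(\x)=\frac1{4\pi}\mathbb E|\bs n\cdot\x|$, averaging over $\bs n$ gives
\[
 \Lambda*\nu'(\x)\le\frac{\mathbb E\,t}{8\pi}+\frac12\sum_lk_lx_l^2,
\]
with equality on the support of $\nu'$. On that support, $x_l=0$ whenever
$k_l<h_l$. Hence $z':=\frac{\mathbb E\,t}{8\pi}+\frac12\x^TH\x-\Lambda*\nu'$ is
nonnegative and vanishes on the support of $\nu'$.

The signed measure $\nu-\nu'$ has total mass zero. Writing a hat for the Fourier
transform, we obtain
\[
 0\ge\int(z-z')\,d(\nu-\nu')=-\int\Lambda*(\nu-\nu')\,d(\nu-\nu')
 =\frac1{(2\pi)^3}\int_{\R^3}\frac{|\hat\nu(\bs\xi)-\hat\nu'(\bs\xi)|^2}{|\bs\xi|^4}\,d\bs\xi .
\]
Therefore $\nu=\nu'$. Finally, $\hat\nu(r\bs n)=\sin(rt(\bs n))/(rt(\bs n))$, so
\[
 \int\Gamma*\nu\,d\nu
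 =\frac1{2\pi^2}\,\mathbb E\int_0^\infty\frac{\sin^2(rt(\bs n))}{(rt(\bs n))^2}\,dr
 =\frac1{4\pi}\mathbb E\,\frac1{t(\bs n)} .
\]
The claim follows from \eqref{eq:ksum}.
\end{proof}

\end{document}
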